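\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{microtype}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{The Scope--Credibility Frontier of Difference-in-Differences with Bounded Trends and Imprecisely Timed Adoption}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When parallel trends fails, a researcher can change the estimand. We determine how much this can
achieve in the worst case. The untreated gap between a cohort and its comparison group may be any bounded
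sequence. There is no anticipation, and adoption may depend on the whole sequence, provided that none of $T$
candidate dates has conditional probability above $\Lambda/T$. The researcher knows the distribution of the
data and may target any nonnegative weighting of cohorts and of $h\le T/2$ horizons that represents a fixed
share of the treated. Suppose that this share passes a flatness screen at threshold $c$, and that the screen
either uses a sufficiently long pre-period or excludes no one. As $\Lambda\to\infty$ with
$\log\Lambda=o(\log h)$, the smallest half-width of an identified set that can be guaranteed is
$(1+o(1))\,c\log\Lambda/\log h$. It is attained by a linear difference-in-differences that weights horizon
$e$ roughly in proportion to $1/e$. That target is identified up to a vanishing fraction of the screen
threshold, with no assumption linking post-trends to pre-trends, and we give finite-sample intervals for it
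that survive arbitrary selection among the retained cohorts. For fixed $\Lambda>1$ we also find the order of
the worst-case half-width for every fixed weighting of horizons. It is $o(c)$ if and only if the largest
weight on a range of horizons $[2^j,2^{j+1})$ vanishes. Single-horizon effects and equally weighted averages
fail this test, however cohorts are selected.
\end{abstract}

\medskip
\noindent\textbf{Keywords. } Difference-in-differences, Staggered adoption, Choice of estimand, Sensitivity analysis, Partial identification.

\smallskip
\noindent\textbf{JEL classification. } C14, C21, C23.

\newpage

\section{Introduction}

A difference-in-differences design needs parallel trends after treatment, and the evidence offered for it
comes from before treatment. Nothing in the usual framework connects the two. Tests of pre-trends have well
known statistical defects \citep{roth2022}, but the gap would remain with unlimited data. Indeed, if units
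may select into treatment in any way, parallel trends is guaranteed only when untreated outcomes are
constant over time up to a common shift \citep{ghanem2022}.

One response keeps the target and assumes a bound on the violation \citep{manski2018,rambachan2023}.
\citet{arora2026} propose to change the target as well, as \citet{crump2009} did for limited overlap. They
retain the cohorts with flat pre-trends, estimate the effect for those cohorts, and widen the interval by a
bound $M$ on the remaining violation. They stress that the data do not identify $M$, and that the screen
helps only if pre-trends are informative about what follows. This leaves open the question behind their
proposal. If the researcher is free to choose the estimand, which one should she choose, and how much
credibility can the choice deliver?

We answer this without assuming that trends continue. The untreated gap between a cohort and its comparison
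group is an arbitrary bounded sequence. It need not be smooth, stationary or of low rank. What we restrict
is the precision of selection. Given the entire untreated path, past and future, adoption falls in some
window of $T$ dates, and no date in the window has more than $\Lambda$ times its uniform probability. The
researcher screens on $L$ pre-periods at threshold $c$ and studies $h$ horizons, with $2h\le L\le T$. She may
weight cohorts and horizons in any nonnegative way that depends on the data, so long as the target
represents a fixed share of the treated. We suppose that this share passes the screen.

There are three results. The first is positive. Weight horizon $e$ roughly in proportion to $1/e$, and
difference against the mirror image of those weights in the pre-period. We call this the harmonic contrast.
Its bias is at most about
\begin{equation}\label{eq:headline}
c\,\frac{\log\Lambda}{\log h},
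\end{equation}
plus a term of order $(1-c)\Lambda h/(L\log h)$, in units where the gap lies in $[0,1]$
(Theorem~\ref{thm:upper}). So $M$ can be derived from an assumption about timing. The same argument gives
finite-sample intervals that hold simultaneously over subpopulations of the retained cohorts, under any
dependence between cohorts.

The second result, and the main one, is that \eqref{eq:headline} is the frontier
(Theorem~\ref{thm:frontier}). Suppose $(1-c)\Lambda h\le cL$, which is automatic when there is no screen
($c=1$). If $\Lambda\to\infty$ and $\log\Lambda=o(\log h)$, then no estimand and no estimator can guarantee
less than \eqref{eq:headline} to first order, including its constant. This covers rules that drop further
cohorts, choose a different horizon for each cohort, or extrapolate nonlinearly from the population
distribution. The proof builds two observationally equivalent populations whose effects differ by twice
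\eqref{eq:headline} at every horizon and after nearly every pre-treatment history.

The third result classifies the fixed weightings of horizons (Theorem~\ref{thm:fixed}). Under the same
condition and for fixed $\Lambda>1$, an explicit functional of the weights gives the worst-case half-width
up to constants. It stays of order $c$ for every single horizon and for the equally weighted average. The
screen therefore sets the scale of the ambiguity, and only a target spread over many orders of magnitude of
event time is guaranteed to fall below that scale.

The timing assumption weakens the random adoption dates of \citet{athey2022} and \citet{rothsantanna2023},
in the manner of the sensitivity model of \citet{tan2006} and of imprecise control in regression
discontinuity \citep{lee2008}. \citet{chen2023} combines a bound of this kind with adversarial outcomes to
show that synthetic control predicts nearly as well as the best fixed match, whose own error may be large.
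\citet{vilfort2026} studies inference that is robust to the choice of weights, whereas we optimize that
choice for identification. The closest idea comes from learning theory. \citet{drucker2013} showed that a
forecaster who chooses a time and a window length at random can predict the next window's average of any
bounded sequence. The root mean squared error is of order $(\log h)^{-1/2}$, and \citet{qiao2019} proved this
optimal with a random tree. In our problem the date is chosen, imprecisely, by the adversary, and the target
can mix window lengths. Our upper bounds rest on classical analysis, namely the argument of
\citet{zygmund1929} for conjugate functions and an inequality of Fefferman \citep{sledd1981}.
Theorem~\ref{thm:fixed} is related to the minimax extrapolation problem that \citet{grenander1957} solved
for stationary processes. Our lower bound combines a random tree with a square-root factorization used in
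private counting \citep{fichtenberger2023}.

Section~\ref{sec:model} defines the model and the frontier. Section~\ref{sec:honest} gives the bias bound and
the intervals, Section~\ref{sec:frontier} the frontier and the classification, and Section~\ref{sec:conc}
the limits of the analysis.

\section{The choice of estimand}\label{sec:model}

\subsection{Setup}

A cohort is a group of units that adopt together. Periods are indexed by $t\in\Z$, and $G$ is the cohort's
last untreated period. Let $Y_t$ be the observed gap between the cohort and its never-treated comparison
group, and $U_t$ the gap that would have occurred without treatment. Thus $U$ contains both the differential
trend and any noise. The effect at horizon $e\ge1$ is
\[
\tau_e=Y_{G+e}-U_{G+e}.
\]
Effects are integrable and otherwise unrestricted. Expectations refer to a cohort drawn from the treated
population. Throughout, $h,L,T$ are integers with $h\ge2$ and $2h\le L\le T$, and $\Lambda\ge1$.

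\begin{assumption}[Maintained conditions]\label{ass:main}
(i) Bounded gap. $U_t\in[0,1]$ for all $t$. (ii) No anticipation. $Y_t=U_t$ for $t\le G$. (iii) Imprecise
timing. There is an integer random variable $G_0$, possibly unobserved, such that for every $g$, almost
surely,
\[
\Pr(G=g\mid U,G_0)\ \le\ \frac{\Lambda}{T}\,\one\{G_0<g\le G_0+T\}.
\]
\end{assumption}

Any known bounded interval can be rescaled to $[0,1]$. In (iii) the location $G_0$ of the window may be any
function of the path. Within the window a cohort may seek out the most favorable fraction $1/\Lambda$ of
dates, for example those just after a dip or just before a rise that it foresees. Parallel trends then
fails in general, for each cohort and on average.

\subsection{Estimand and identification}

\begin{definition}[Estimand of scope $q$]
Let $q\in(0,1]$. An estimand of scope $q$ is given by measurable weights $\omega_e=\omega_e(G,Y)\ge0$,
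$1\le e\le h$, whose total $\Omega=\sum_e\omega_e$ satisfies $\E\Omega=1$ and $\Omega\le1/q$. Its value is
\[
\theta_\omega=\E\sum_{e=1}^h\omega_e\tau_e .
\]
\end{definition}

Here $q\Omega$ is the probability of inclusion in a subpopulation of size $q$, as in \citet{poirier2024}.
The class contains event-time averages of group-time effects \citep{callaway2021} and the
credible-subpopulation effect of \citet{arora2026}. It also lets each cohort's horizons depend on its own
history.

Let $O$ be the law of $(G,Y)$, including all periods. Write $\rad(O,\omega)$ for half the diameter of the set
of values that $\theta_\omega$ takes over all populations that satisfy Assumption~\ref{ass:main} and generate
$O$. This is the smallest error that can be guaranteed with unlimited data.

A cohort is \emph{retained} if the range of $Y_{G-L},\dots,Y_G$ is at most $c$, where $c\in(0,1]$. This is
the usual flatness screen up to a factor of two in the threshold. At $c=1$ every cohort is retained.

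\begin{definition}[Frontier]
Let $\mathcal O$ be the set of laws $O$ that are compatible with Assumption~\ref{ass:main} and retain a
cohort with probability at least $q$. The frontier is
\[
R=\sup_{O\in\mathcal O}\ \inf_{\omega\text{ of scope }q}\ \rad(O,\omega).
\]
\end{definition}

The estimand is chosen after $O$ is known. A lower bound on $R$ therefore applies to every data-driven way
of choosing a target of scope $q$.

\subsection{The harmonic contrast}

Put $\ell=\log(h+1)$ and, with $0\log0=0$,
\begin{align}
k_e&=(e+1)\log(e+1)-2e\log e+(e-1)\log(e-1)=\int_{-1}^1\frac{1-|x|}{e+x}\,dx,\notag\\
w_e&=\Big(1-\frac{e}{h+1}\Big)\frac{k_e}{\ell},\qquad 1\le e\le h.\label{eq:weights}
\end{align}
Then $k_e\sim1/e$ and $0<k_e\le2/e$. Summing the second differences by parts gives
$\sum_{e=1}^h(h+1-e)k_e=(h+1)\ell$. Hence
\begin{equation}\label{eq:wfacts}
\sum_e w_e=1,\qquad \sum_e e\,w_e\le h/\ell .
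\end{equation}
For a sequence $u$ and a date $g$, the harmonic contrast is
\[
D_u(g)=\sum_{e=1}^h w_e\,(u_{g+e}-u_{g-e}).
\]
By no anticipation,
\begin{equation}\label{eq:decomp}
D_Y(G)=\sum_e w_e\tau_e+D_U(G).
\end{equation}
The left side is an observed difference-in-differences. The first term on the right is a convex average of
effects, and the second is the bias. The weights do not depend on $\Lambda$, $c$ or $q$.

\section{Honest inference}\label{sec:honest}

The starting point is deterministic. For every bounded sequence, the harmonic contrast is small at most
dates. The first part of the proof is the argument of \citet{zygmund1929}, carried out on the line.

\begin{lemma}[Placebo inequality]\label{lem:placebo}
Let $u$ be a sequence with range at most one, $I$ a finite set of consecutive dates, and $0<s<1$. Then
\[
\sum_{g\in I}\big\{\cosh\big(s\ell D_u(g)\big)-1\big\}\ \le\ (|I|+h)\,\big\{\sec(\pi s/2)-1\big\}.
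\]
\end{lemma}

\begin{proof}
Subtract a constant so that $|u_t|\le1/2$. Let $C$ be a block of $N=h+1$ consecutive periods. Define
$v(x)=u_t$ on $(t-1,t]$ for $t\in C$, and $v=0$ outside the union $\bar C$ of these intervals. On the upper
half-plane set $\Phi(z)=\int v(y)(y-z)^{-1}dy$. The function $\cosh(s\Phi)-1$ is analytic there and is
$O(|z|^{-2})$ at infinity, so its integral along every horizontal line is zero.

As the line descends to the real axis, $\Phi$ converges away from the integers to $H+i\pi v$, where
$H(x)=\mathrm{p.v.}\int v(y)(y-x)^{-1}dy$. The jumps of $v$ are at most one, so near an integer $k$ we have
$|\cosh(s\Phi(z))|=O(|\mathrm{Re}\,z-k|^{-s})$, which is integrable. Dominated convergence and taking real
parts give
\[
\int_{\mathbb R}\big\{\cosh(sH)\cos(\pi sv)-1\big\}\,dx=0 .
\]
The integrand is nonnegative outside $\bar C$, and $\cos(\pi sv)\ge\cos(\pi s/2)$. Therefore
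$\int_{\bar C}\cosh(sH)\le N\sec(\pi s/2)$.

For $g\in C$ the average of $H$ over $(g-1,g]$ is
$H_C(g)=\sum_{t\in C,\,t\ne g}\sign(t-g)\,k_{|t-g|}u_t$, since the term $t=g$ vanishes by symmetry. By
Jensen's inequality,
\[
\sum_{g\in C}\{\cosh(sH_C(g))-1\}\le N\{\sec(\pi s/2)-1\}.
\]
A date $g$ belongs to $N$ blocks, and each of $g+e$ and $g-e$ belongs to $N-e$ of them. So the average of
$H_C(g)$ over the blocks containing $g$ is $\ell D_u(g)$. Apply Jensen's inequality again, sum over $g\in I$,
and note that $|I|+h$ blocks meet $I$.
\end{proof}

The next lemma shows that the screen replaces the range one by the range $c$. Say that a date $g$
\emph{passes} if $U$ has range at most $c$ on $[g-L,g]$, so that a cohort is retained exactly when $G$
passes. For coefficients $b=(b_e)_{|e|\le h}$ write $D^b_u(g)=\sum_eb_e(u_{g+e}-u_g)$. The harmonic contrast
is the case $b_{\pm e}=\pm w_e$.

\begin{lemma}[Localization]\label{lem:local}
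Fix a path $U$ in $[0,1]$ and a window of $T$ dates. The window can be cut into at most $3T/L$ intervals $I$,
each with a sequence $u^I$ of range at most $c$, so that whenever $b_e\ge0$ for all $e\ge1$,
\[
\sum_I\ \sum_{g\in I:\ g\text{ passes}}\big|D^b_U(g)-D^b_{u^I}(g)\big|\ \le\ \frac{3T}{L}\,(1-c)\sum_{e\ge1}e\,b_e .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

For $x\ge1$ define
\begin{align*}
B(x)&=\inf_{0<s<1}\frac1s\arcosh\big(1+x\{\sec(\pi s/2)-1\}\big),\\
M(x)&=\frac1\ell\Big\{c\,B\big((1+3h/L)\,x\big)+3(1-c)\,x\,\frac hL\Big\}.
\end{align*}
Letting $s\to0$ shows that $B(x)\le\frac\pi2\sqrt x$. Taking $s=1-1/\log x$ and using
$\cos(\pi s/2)\ge1-s$ shows that
\begin{equation}\label{eq:B}
B(x)\le\log x+O(\log\log x)\qquad(x\to\infty).
\end{equation}

\begin{theorem}[Bias of the harmonic contrast]\label{thm:upper}
Maintain Assumption~\ref{ass:main}. Let $\Omega$ be any cohort weight with $0\le\Omega\le1/q$ and
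$\E\Omega=1$ that is zero for cohorts not retained, and let $\omega_e=\Omega w_e$. Then
\[
\big|\E[\Omega\,D_Y(G)]-\theta_\omega\big|\ \le\ \E\big[\Omega\,|D_U(G)|\big]\ \le\ M(\Lambda/q).
\]
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{eq:decomp}. Condition on $(U,G_0)$, apply Lemma~\ref{lem:local}, and
put $\tilde D=D_{u^I}(G)$ for the interval $I$ that contains $G$. Let $A$ be the event that $G$ passes. Each
date has probability at most $\Lambda/T$, and $\sum_I(|I|+h)\le T(1+3h/L)$. Lemma~\ref{lem:placebo}, applied
to $u^I/c$, gives the first of the following bounds. Lemma~\ref{lem:local} and \eqref{eq:wfacts} give the
second:
\begin{align}
\E\big[\one_A\{\cosh(s\ell\tilde D/c)-1\}\big]&\le\Lambda(1+3h/L)\{\sec(\pi s/2)-1\},\label{eq:m1}\\
\E\big[\one_A|D_U(G)-\tilde D|\big]&\le 3(1-c)\Lambda h/(L\ell).\label{eq:m2}
\end{align}
Now $\Omega$ is a probability density bounded by $\one_A/q$. By Jensen's inequality,
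$\cosh(s\ell\,\E[\Omega|\tilde D|]/c)-1$ is at most $1/q$ times the right side of \eqref{eq:m1}. Solve for
$\E[\Omega|\tilde D|]$, take the infimum over $s$, and add $1/q$ times \eqref{eq:m2}.
\end{proof}

The bound controls the absolute bias, so it does not rely on violations cancelling between cohorts. For the
same reason it survives selection in a finite sample.

\begin{corollary}[Honest intervals after arbitrary selection]\label{cor:ci}
Let each of $K\ge1$ cohorts satisfy Assumption~\ref{ass:main}, with any dependence between cohorts, and fix
$q\in(0,1]$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, simultaneously for all sets $S$ of at
least $qK$ retained cohorts,
\[
\Big|\frac1{|S|}\sum_{i\in S}D_{Y_i}(G_i)-\frac1{|S|}\sum_{i\in S}\sum_{e=1}^h w_e\tau_{ie}\Big|\ \le\ M\Big(\frac{2\Lambda}{\alpha q}\Big).
\]
\end{corollary}

\begin{proof}
See Appendix~\ref{app:proofs}.
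\end{proof}

\begin{remark}[Breakdown]
Take $c=1$ and fix $q$. If $\Lambda=h^\eta$, then $M(\Lambda/q)\le\eta+o(1)$. A population contrast of fixed
size $\beta\in(0,1)$ thus determines the sign of its target against selection as strong as
$\Lambda=h^{\beta-o(1)}$. The breakdown value, the analogue here of the design sensitivity of
\citet{rosenbaum2004}, grows at least as a power of the number of horizons.
\end{remark}

\section{How much the trade can buy}\label{sec:frontier}

\subsection{The frontier}

The upper bounds in this section require that the pre-period be long enough for the screen,
\begin{equation}\label{eq:long}
(1-c)\,\Lambda h\le cL .
\end{equation}
This always holds when $c=1$. The lower bounds do not use it.

\begin{theorem}[The scope--credibility frontier]\label{thm:frontier}
Maintain Assumption~\ref{ass:main} and \eqref{eq:long}, and fix $q\in(0,1]$.
\begin{enumerate}
\item[(i)] If $\Lambda\to\infty$ and $\log\Lambda=o(\log h)$, then, uniformly in $c$, $L$ and $T$,
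\[
R=(1+o(1))\;c\,\frac{\log\Lambda}{\log h}.
\]
\item[(ii)] For each $\Lambda_0>1$ there are constants $C_1,C_2>0$, depending only on $q$ and $\Lambda_0$,
such that for all $\Lambda\ge\Lambda_0$ and $h\ge2$,
\[
C_1\,c\min\Big\{1,\frac{\log\Lambda}{\log h}\Big\}\ \le\ R\ \le\ C_2\,c\min\Big\{1,\frac{\log\Lambda}{\log h}\Big\}.
\]
\end{enumerate}
Both upper bounds are attained by the harmonic contrast averaged over the retained cohorts.
\end{theorem}

The size of the answer is easy to explain for the harmonic target. Selection can place a break of size $c$
about $h/\Lambda$ periods after adoption, and the later horizons carry weight about $\log\Lambda/\log h$. But
such a break does little harm to a short-run target. The lower bound needs a single law of paths that hides
this much bias at all horizons at once, whatever history the researcher conditions on. We add up small
random increments over all time scales. Half of the budget $\log\Lambda$ is spent on favoring dates whose
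future increments point in one direction. The other half is spent on favoring dates at which the sum has not
yet reached its bounds.

\begin{proof}
\emph{Upper bounds.} Take $\Omega=\one_A/\Pr(A)$, where $A$ is the event of retention. By
Theorem~\ref{thm:upper} and \eqref{eq:long},
\[
R\le\frac c\ell\Big\{B\Big(\frac{5\Lambda}{2q}\Big)+\frac3q\Big\}.
\]
Since $|\tilde D|\le c$, \eqref{eq:m2} also gives $R\le c+3c/(q\ell)$. With \eqref{eq:B}, these prove both
upper bounds. The rest of the proof concerns the lower bounds.

\medskip\noindent\emph{Step 1. A bounded path with increments at every scale.}
Fix an integer $n\ge2$. Let $J=\lceil\log h/\log n\rceil$ and $m=J+1$. Let $d_k=\binom{2k}{k}4^{-k}$ be the
Taylor coefficients of $(1-z)^{-1/2}$, and $\gamma=\sum_{k<n}d_k^2$. Then $0<d_k\le1$, $\gamma\ge1$, and
\begin{equation}\label{eq:d}
\sum_{l=0}^kd_ld_{k-l}=1\quad(k\ge0),\qquad \frac{\pi\gamma}{\log n}\to1\quad(n\to\infty),
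\end{equation}
the latter because $d_k^2\sim1/(\pi k)$. Choose $\sigma>0$ and set
\[
\kappa=\pi\sigma,\qquad V=m\gamma\kappa^2,\qquad \rho=\tfrac12-n\sigma .
\]
We require $n\sigma\le1/4$ and $\gamma\kappa^2\le1/4$. In particular $\rho\ge1/4$ and $\kappa\le1/2$.

For $0\le j\le J$, partition $\Z$ into nested \emph{cells of level $j$}, each consisting of $n^{J-j}$
consecutive periods. Under a reference law $Q$, every cell $C$ carries an independent fair sign $W_C$. A
cell of level zero has increment $\sigma W_C$. If $C_0,\dots,C_{n-1}$ are the children of a cell, in time
order, then $C_k$ has increment
\[
\sigma\sum_{l=0}^kd_{k-l}W_{C_l}.
\]
Let $\xi_j(t)$ be the increment of the level-$j$ cell containing $t$, and $S_j(t)=\sum_{i\le j}\xi_i(t)$. For
fixed $t$ the $\xi_j(t)$ are independent and symmetric under $Q$. They are bounded by $n\sigma$ and have
variance at most $\gamma\sigma^2$. Let $j(t)$ be the first $j$ with $|S_j(t)|\ge\rho$, or $J$ if there is
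none, and put
\[
U_t=c\,\big\{\tfrac12+S_{j(t)}(t)\big\}.
\]
Then $U_t\in[0,c]$, so every date passes the screen. Let $\mathcal F_g$ be generated by the signs of the cells
that begin at or before $g$. For $t\le g$, all the $\xi_j(t)$, and hence $U_t$, are
$\mathcal F_g$-measurable.

\medskip\noindent\emph{Step 2. The cost of staying away from the bounds.}
Let $E_g=\{\max_j|S_j(g)|<\rho\}$, an event in $\mathcal F_g$. Define
$\chi(x)=\cos(\pi x/2\rho)\one\{|x|<\rho\}$. If $|x|<\rho$ and $\xi$ is one of the increments, then
$|x+\xi|\le2\rho$, so $\chi(x+\xi)\ge\cos(\pi(x+\xi)/2\rho)$. By the symmetry of $\xi$,
\[
\E_Q\,\chi(x+\xi)\ \ge\ \chi(x)\,\E_Q\cos(\pi\xi/2\rho)\ \ge\ \chi(x)\Big(1-\frac{\gamma\kappa^2}{8\rho^2}\Big).
\]
Iterating from $x=0$ over the $m$ levels gives
\begin{equation}\label{eq:p}
Q(E_g)\ \ge\ p:=\Big(1-\frac{\gamma\kappa^2}{8\rho^2}\Big)^m .
\end{equation}

\medskip\noindent\emph{Step 3. The cost of tilting the future.}
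For a date $g$, list the following cells, each with a coefficient. The level-zero cell that follows the one
containing $g$ has coefficient $\kappa$. For each $j\ge1$, the $l$th later sibling of the level-$j$ cell
containing $g$ has coefficient $\kappa d_{l-1}$. All listed cells begin after $g$. Denote their signs by
$W_1,W_2,\dots$ and their coefficients by $x_1,x_2,\dots$, in any fixed order. Then $\sum_ix_i^2\le V$.

Fix $\varepsilon\in(0,1)$ and put
\[
y=\tfrac12V(1+\kappa^2)+2\sqrt{V/\varepsilon}.
\]
Form the running product of the factors $1\pm x_iW_i$, freeze it the first time it exceeds $\exp(y)$, and
call its final value $Z_g^\pm$. Under $Q$ this variable has mean one, is independent of $\mathcal F_g$, and is
at most $2\exp(y)$. Under the law $Z_g^\pm Q$, the listed signs are drawn in order with means $\pm x_i$ until
freezing, and are fair afterwards. All other signs remain fair and independent.

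If a sign $W$ has mean $x\in[0,1/2]$, then $\log(1+xW)$ has variance at most $4x^2$ and mean
\[
\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}\ \in\ \big[0,\ \tfrac12x^2(1+x^2)\big].
\]
Apply Kolmogorov's maximal inequality to the logarithm of the product that is never frozen. It shows that
freezing has probability at most $\varepsilon$ under either tilted law. Consequently
\begin{equation}\label{eq:means}
\E_Q[Z_g^+W_i]\ge(1-\varepsilon)x_i,\qquad \E_Q[Z_g^-W_i]\le-(1-\varepsilon)x_i .
\end{equation}

\medskip\noindent\emph{Step 4. The tilt moves every horizon.}
Let $t=g+e$ with $1\le e\le h$, and let $j$ be the first level at which $t$ and $g$ lie in different cells.
Because $h\le n^J$, the level-$j$ cell $C$ containing $t$ is on the list. For $i<j$ we have $S_i(t)=S_i(g)$,
so on $E_g$ the walk at $t$ has not stopped before level $j$. Its increments after level $j$ involve only
cells strictly inside $C$. Their signs are not listed and do not enter $\mathcal F_g$, so these increments
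remain independent with mean zero. By optional stopping, on $E_g$ the mean of $U_t$ given $\mathcal F_g$ and
the listed signs is $c\{\frac12+S_j(t)\}$.

Now $S_j(t)$ is an $\mathcal F_g$-measurable term plus a linear function of listed signs with nonnegative
coefficients. If $j=0$, replacing the listed signs by their $x_i$ makes this function equal to
$\sigma\kappa$. If $j\ge1$ and $C$ is the $k$th later sibling, it makes it equal to
\[
\sigma\kappa\sum_{l=1}^kd_{k-l}d_{l-1}=\sigma\kappa,
\]
by \eqref{eq:d}. With \eqref{eq:means}, we conclude that on $E_g$, for every $e\le h$,
\begin{equation}\label{eq:gap}
\E_Q\big[(Z_g^+-Z_g^-)\,U_{g+e}\mid\mathcal F_g\big]\ \ge\ 2c(1-\varepsilon)\sigma\kappa
\ =\ 2c(1-\varepsilon)\frac{V}{\pi\gamma m}.
\end{equation}

\medskip\noindent\emph{Step 5. Two populations.}
Fix $\delta\in(0,1)$ and define laws $P^+$ and $P^-$ as follows. Set $G_0=0$ and draw $G$ uniformly from
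$\{1,\dots,T\}$. Given $G=g$, the signs have density
\[
f_g^\pm=\delta+(1-\delta)\,\frac{\one_{E_g}}{Q(E_g)}\,Z_g^\pm
\]
with respect to $Q$. Set $Y_t=U_t$ for $t\le G$ and $Y_t=0$ for $t>G$. The restriction of $f_g^\pm Q$ to
$\mathcal F_g$ is the same for both signs, so $P^+$ and $P^-$ generate the same observed law $O$.

Given all the signs, date $g$ has probability $f_g^\pm/\sum_{g'}f_{g'}^\pm$. Each $f_g^\pm$ lies between
$\delta$ and $\delta+2(1-\delta)\exp(y)/p$, and $U$ is a function of the signs. Hence both laws satisfy
Assumption~\ref{ass:main} provided that
\begin{equation}\label{eq:budget}
1+\frac{2(1-\delta)\exp(y)}{\delta p}\ \le\ \Lambda .
\end{equation}

Given $G=g$ and $\mathcal F_g$, the second component of the mixture $f_g^\pm$ has probability at least
$1-\delta$ on $E_g$ and zero elsewhere. Also $P^\pm(E_G^c)\le\delta(1-p)$. The weights of any estimand of
scope $q$ are functions of $G$ and $\mathcal F_G$, and they satisfy
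$\E[\Omega\one_{E_G}]\ge1-\delta(1-p)/q$. Since $\tau_e=-U_{G+e}$, \eqref{eq:gap} bounds
$\theta_\omega(P^-)-\theta_\omega(P^+)$ from below for all such estimands at once. Therefore
\eqref{eq:budget} implies
\begin{equation}\label{eq:lower}
R\ \ge\ c\,(1-\delta)(1-\varepsilon)\Big(1-\frac{\delta(1-p)}{q}\Big)\frac{V}{\pi\gamma m}.
\end{equation}

\medskip\noindent\emph{Step 6. Choice of parameters.}
For (i), fix $n$, $\varepsilon$ and $\delta<q$, and choose $\sigma$ so that $V=(1-\varepsilon)\log\Lambda$.
Then $V\to\infty$, $m\sim\log h/\log n$ and $\sigma\to0$. So the requirements of Step~1 eventually hold and
$\rho\to1/2$. By \eqref{eq:p}, $\log(1/p)\sim V/2$, and also $y\sim V/2$. The left side of
\eqref{eq:budget} is thus $\Lambda^{1-\varepsilon+o(1)}$, and \eqref{eq:lower} gives
\[
\liminf\ \frac{R\log h}{c\log\Lambda}\ \ge\ (1-\delta)(1-\varepsilon)^2\Big(1-\frac\delta q\Big)\frac{\log n}{\pi\gamma}.
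\]
Let $\delta,\varepsilon\to0$ and $n\to\infty$, and use \eqref{eq:d}. This proves (i).

For (ii), take $n=2$, $\varepsilon=1/2$ and $V=q/4$. Since $m\ge2$ and $\gamma=5/4$, the requirements of
Step~1 hold. Moreover $1-p\le2V=q/2$, and $y$ is bounded by an absolute constant. A value of $\delta<1$
depending only on $\Lambda_0$ therefore satisfies \eqref{eq:budget}. So \eqref{eq:lower} gives
\begin{equation}\label{eq:fixedL}
R\ge C\,c/\log h\qquad\text{for all }\Lambda\ge\Lambda_0\text{ and }h\ge2,
\end{equation}
with $C>0$ depending only on $q$ and $\Lambda_0$. The lower bound in (i) holds along every admissible
sequence. Hence there are $\Lambda_1>1$ and $\eta\in(0,1)$, depending only on $q$, such that
$R\ge c\log\Lambda/(2\log h)$ whenever $\Lambda_1\le\Lambda\le h^\eta$. If
$\min\{\Lambda,h^\eta\}\ge\Lambda_1$, apply this at $\min\{\Lambda,h^\eta\}$ and use that $R$ is
nondecreasing in $\Lambda$. Otherwise $\min\{1,\log\Lambda/\log h\}\le\log\Lambda_1/(\eta\log h)$, and
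\eqref{eq:fixedL} suffices.
\end{proof}

\begin{remark}[Stronger assumptions do not help]
In the two populations the window is known, the marginal law of the adoption date is uniform, and every date
has conditional probability between $1/(\Lambda T)$ and $\Lambda/T$. Theorem~\ref{thm:frontier} therefore
remains true if these properties are added to Assumption~\ref{ass:main}. The lower bound also covers
comparisons with not-yet-treated cohorts, because their outcomes are part of $O$.
\end{remark}

\subsection{Which horizon weights pay}

Researchers usually fix the weighting of horizons in advance and choose only the cohorts. Let
$a_1,\dots,a_h\ge0$ sum to one, and put $a_e=0$ for $e>h$. Define $R_a$ as $R$, with the infimum restricted
to estimands of the form $\omega_e=\Omega a_e$. Let
\[
F(a)=\max_{n\ge1}\Big\{\sum_{k\ge1}\Big(\sum_{kn\le e<(k+1)n}a_e\Big)^2\Big\}^{1/2},
\qquad
a^\ast=\max_{j\ge0}\sum_{2^j\le e<2^{j+1}}a_e .
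\]

\begin{theorem}[Fixed horizon weights]\label{thm:fixed}
Maintain Assumption~\ref{ass:main} and \eqref{eq:long}. There is an absolute constant $C$ such that for
every $a$,
\[
\frac{\Lambda-1}{7(\Lambda+1)}\;c\,F(a)\ \le\ R_a\ \le\ \frac{C\sqrt\Lambda}{q}\;c\,F(a).
\]
Moreover $a^\ast\le F(a)\le\sqrt{2a^\ast}$. For fixed $\Lambda>1$ and $q$, therefore, $R_a/c\to0$ if and only
if $a^\ast\to0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

A single horizon has $a^\ast=1$, and equal weights have $a^\ast\ge1/4$. These targets keep a worst-case
ambiguity of order $c$ at every panel length, even when $\Lambda$ is close to one. Short-run targets are
exposed to fast movements of the gap, and long averages to slow ones. A bounded path cannot make a large
one-sided move at every time scale around many dates, and the harmonic target exploits this by giving each
scale a small share.

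\section{Conclusion}\label{sec:conc}

With a bounded untreated gap, no anticipation and imprecise timing, the best guarantee that a change of
estimand can provide is $c\log\Lambda/\log h$ to first order, under the conditions of
Theorem~\ref{thm:frontier}. Dropping cohorts, as \citet{arora2026} propose, lowers $c$. Spreading the target
over time scales supplies the factor $1/\log h$, which no selection of cohorts can supply on its own. A
linear contrast with known weights achieves both.

The result has limits. The gain is logarithmic, so it is modest in short panels, and the lower bound shows
that this cannot be repaired within the model. The frontier is a worst case, and particular distributions
of the data can admit better targets. The parameter $\Lambda$ must be defended on institutional grounds, and
the method gives nothing when adoption can be timed to the exact period of a shock. Finally, we have
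determined the order of the frontier but not its constant when $\Lambda$ is fixed or is a fixed power of $h$,
and we have not determined the frontier when \eqref{eq:long} fails.

\clearpage
\clearpage
\appendix

\section{Omitted proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Cut the window into intervals of at most $L-h$ dates. Since $L-h\ge L/2$ and $L\le T$, this needs at most
$2T/L+1\le3T/L$ intervals. If no date in $I$ passes, take $u^I=0$. Otherwise let $g^\ast$ be the last date
in $I$ that passes. Take the leftmost subinterval of $[0,1]$ of length $c$ that contains
$U_{g^\ast-L},\dots,U_{g^\ast}$, and let $u^I_t$ be its nearest point to $U_t$. Then $u^I=U$ on
$[g^\ast-L,g^\ast]$, and $|u^I_t-U_t|\le1-c$ for all $t$.

Every passing $g\in I$ has $g\le g^\ast$ and $g-h\ge g^\ast-L$. Hence
\[
|D^b_U(g)-D^b_{u^I}(g)|\le(1-c)\sum_{e>g^\ast-g}b_e .
\]
Summing over $g\le g^\ast$ counts each $b_e$ at most $e$ times. Summing over $I$ completes the proof.
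\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
Fix $s\in(0,1)$. Average over the $K$ cohorts the two nonnegative variables in \eqref{eq:m1} and
\eqref{eq:m2}. By Markov's inequality, with probability at least $1-\alpha$ both averages are at most
$2/\alpha$ times the stated bounds. On this event their averages over any admissible $S$ are at most
$2/(\alpha q)$ times those bounds. Jensen's inequality within $S$ and \eqref{eq:decomp} give the claim, with
the infimum in $B$ replaced by its value at $s$. So for each $\zeta>0$, the largest error over $S$ exceeds
$M(2\Lambda/(\alpha q))+\zeta$ with probability at most $\alpha$. Let $\zeta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{Comparison of $F$ and $a^\ast$.} Taking $n=2^j$ and $k=1$ gives $a^\ast\le F(a)$. For $k\ge1$ the
interval $[kn,(k+1)n)$ meets at most two dyadic ranges, so it has weight at most $2a^\ast$. The weights sum
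to one, and hence $F(a)^2\le2a^\ast$.

\medskip\noindent\emph{Lower bound.} Let $n$ attain $F(a)$. Partition $\Z$ into blocks of $n$ consecutive
periods with independent fair signs $W$, and put $U_t=c(1+W)/2$ on each block. Every date passes the screen.
For a date $g$, let $W_1,W_2,\dots$ be the signs of the blocks that begin after $g$, and let $m_k$ be the
total of $a_e$ over the horizons with $g+e$ in the $k$th of them. These blocks cover all horizons $e\ge n$.
Each interval $[kn,(k+1)n)$ of horizons meets at most two blocks, and each block meets at most two such
intervals. Therefore $F(a)^2\le4\sum_km_k^2$.

Put $X_g=\sum_km_kW_k$. Since $\E X_g^4\le3(\E X_g^2)^2$, H\"older's inequality gives
\[
\E|X_g|\ge(\E X_g^2/3)^{1/2}\ge F(a)/(2\sqrt3).
\]
Let $\lambda=(\Lambda-1)/(\Lambda+1)$ and $G_0=0$. Draw $G$ uniformly from $\{1,\dots,T\}$, and given $G=g$
give the signs the density $1\pm\lambda\sign X_g$. Set $Y_t=U_t$ for $t\le G$ and $Y_t=0$ afterwards. Given
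the signs, each date has probability at most $(1+\lambda)/((1-\lambda)T)=\Lambda/T$. The density has mean
one and involves only blocks that begin after $g$, so the two populations have the same observed law.
Conditional on $G=g$ and any observed history, their means of $\sum_ea_e\tau_e$ differ by
$c\lambda\E|X_g|$, always in the same direction. For every cohort weight $\Omega$ the radius is thus at least
$c\lambda F(a)/(4\sqrt3)\ge c\lambda F(a)/7$.

\medskip\noindent\emph{Upper bound.} We use Fefferman's inequality, proved in \citet{sledd1981}. There is an
absolute constant $C_0$ such that, for every nonnegative sequence $a$ and every integrable function $\varphi$
on the circle whose Fourier coefficients of negative index vanish,
\[
\sum_{e\ge1}a_e|\hat\varphi(e)|\le C_0F(a)\,\|\varphi\|_1 .
\]
By the Hahn--Banach theorem, the functional $\varphi\mapsto\sum_{e\ge1}a_e\hat\varphi(e)$ extends to $L^1$
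with the same bound. So there is a function $\psi$ with $\|\psi\|_\infty\le C_0F(a)$ and $\hat\psi(e)=a_e$ for
all $e\ge1$. Averaging $\psi(x)$ with $\overline{\psi(-x)}$ makes its coefficients real. Define
\[
b_e=\hat\psi(e)\Big\{\Big(1-\frac{|e|}h\Big)_++\Big(1-\frac{|e-h|}h\Big)_+\Big\}.
\]
Then $b_e=a_e$ for $e\ge1$ and $b_e=0$ for $|e|>h$. The factor in braces is the sequence of Fourier
coefficients of the sum of a Fej\'er kernel and a modulated Fej\'er kernel. The trigonometric polynomial with
coefficients $b_e$ is therefore bounded by $\Gamma=2C_0F(a)$, and in particular $|\sum_eb_e|\le\Gamma$.

By no anticipation, $D^b_Y(G)=\sum_{e\ge1}a_e\tau_e+D^b_U(G)$. Apply Lemma~\ref{lem:local}, and center each
$u^I$ so that it is bounded by $c/2$. Only $|I|+2h$ of its values enter the contrasts at dates in $I$. By
Parseval's identity and the triangle inequality,
\[
\sum_{g\in I}D^b_{u^I}(g)^2\le c^2\Gamma^2(|I|+2h).
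\]
The total over the intervals is at most $4Tc^2\Gamma^2$. Grouping horizons into dyadic ranges also gives
$\sum_ee\,a_e\le4ha^\ast\le4hF(a)$. Let $\Omega$ be uniform on the retained cohorts. The Cauchy--Schwarz
inequality, Assumption~\ref{ass:main}(iii) and Lemma~\ref{lem:local} give
\[
\E\big[\Omega\,|D^b_U(G)|\big]\ \le\ 2c\,\Gamma\sqrt{\Lambda/q}+\frac{12(1-c)\Lambda h}{qL}\,F(a).
\]
By \eqref{eq:long} the last term is at most $12cF(a)/q$. This proves the upper bound with $C=4C_0+12$.
\end{proof}

\end{document}
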